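# Reinforcement Learning Without Resets When Actions Have Local Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Direct Advantage Estimation is motivated by the idea that an action often stops influencing the state after a few steps, even if the state itself has a long memory. We determine how much this helps an agent that learns from one trajectory of length $T$. We study finite Markov decision processes with known rewards and unknown transitions, in which the effect of an action is at most $T^{-3}$ after a known lag $n$. No communication, mixing or span condition is imposed.

If the effect on the state distribution vanishes when an optimal policy is followed, the minimax expected regret is of order $T^{3/5}$. This is up to logarithms and factors polynomial in $n$ and the numbers of states and actions. The exponent is $1/2$ if the effect vanishes under every Markov strategy. It is $2/3$ if, under an optimal policy, only the effect on expected rewards vanishes. If only the effect on the expected discounted value at lag $n$ vanishes, the regret can be linear. One algorithm, tuned to the type of locality, attains the three sublinear rates. We do not give an efficient implementation of it.

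## 1 Introduction

A reinforcement learning (RL) agent that cannot be reset has to learn from the same trajectory on which it is evaluated. Regret bounds for this setting usually scale with the diameter, the mixing time or the span of the optimal bias function (Jaksch et al., 2010; Boone and Zhang, 2024). These quantities measure how long the *state* matters. An agent, however, only needs to compare its *actions*.

Consider a shop whose sales depend on a slowly changing economy. A poor order may be corrected within a week, while a recession may last for years or never end. The usual bounds are vacuous here, although every mistake is short-lived.

Pan et al. (2022) made this distinction central to Direct Advantage Estimation (DAE). They interpret the advantage as the causal effect of an action. They observe that it involves only the next $n$ rewards if the action has no effect on the expected value $n$ steps later. They then argue for DAE from the hypothesis that actions have local effects,
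$$p(s_{t+n}\mid s_t,a_t)\approx p(s_{t+n}\mid s_t).$$

Does locality, then, make the rest of the environment's memory irrelevant to learning? We show that it suffices for sublinear regret, but that the remaining memory has a price.

| The action has no effect, at lag $n$, on | when followed by | Minimax regret |
|---|---|---|
| the state distribution | any Markov strategy | $\tilde\Theta(T^{1/2})$ |
| the state distribution | an optimal policy | $\tilde\Theta(T^{3/5})$ |
| the expected rewards from then on | an optimal policy | $\tilde\Theta(T^{2/3})$ |
| the expected value, with discount $1-1/T$ | an optimal policy | $\Theta(T)$ |

*Table 1: Dependence on $T$ for a fixed, known $n\ge2$ and fixed $|\mathcal S|\ge6$, $|\mathcal A|\ge2$. Rewards are known.*

The second row is the hypothesis of Pan et al., imposed on an optimal policy only. Its exponent comes from two ways of comparing policies. Running each for a long time works poorly when the environment drifts slowly. Switching between them cancels slow drift, but switches are costly and are noisy when the drift is fast. The hardest environments drift on the intermediate time scale $T^{1/5}$.

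Our contributions are:

- An inequality comparing the optimal policies of two local models, with no dependence on mixing or on the number of states (Theorem 1).
- An algorithm attaining the first three rates of Table 1 (Theorem 2).
- Lower bounds for all four rows, with at most six states and two actions (Proposition 2 and Theorem 3).

## 2 Background

We consider a Markov decision process (MDP) with finite state and action spaces $\mathcal S$ and $\mathcal A$, where $|\mathcal A|\ge2$. The reward function $r:\mathcal S\times\mathcal A\to[0,1]$ is known and the transition kernel $P$ is not. We write $r_t=r(s_t,a_t)$.

A *strategy* is any randomized, history-dependent rule for choosing actions. It is *Markov* if it depends only on the time and the current state. A *policy* is a map $\pi:\mathcal S\to\mathcal A$. For a function $f$ on states, let
$$Pf(s,a)=\sum_{s'}P(s'\mid s,a)f(s'),\qquad P_\pi f(s)=Pf(s,\pi(s)),\qquad r_\pi(s)=r(s,\pi(s)).$$
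The symbol $\lesssim$ hides universal constants.

**Regret.** From a given initial state, the regret of an agent is
$$\operatorname{Reg}(T)=\max_\sigma\mathbb E_\sigma\sum_{t<T}r_t-\mathbb E_{\rm agent}\sum_{t<T}r_t ,$$
where the maximum is over all strategies. The comparator generates its own trajectory, so the agent is charged for any lasting damage it causes.

**The $n$-step advantage.** For a policy $\pi$ and $n\ge1$, define
$$U=\sum_{k=0}^{n-2}P_\pi^kr_\pi,\qquad \rho=P_\pi^{n-1}r_\pi,\qquad A(s,a)=r(s,a)+PU(s,a)-U(s)-\rho(s).\tag{1}$$
Thus $A(s,a)$ is the change in the expected sum of the next $n$ rewards caused by taking $a$ instead of $\pi(s)$. We have $0\le U\le n$, $0\le\rho\le1$ and $A(s,\pi(s))=0$.

**Hellinger distance.** For distributions $p,p'$ on a finite set, let $D^2(p,p')=1-\sum\sqrt{pp'}$. Then $D$ is a metric, total variation distance is at most $\sqrt2D$, and $D^2\le\mathrm{KL}$.

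## 3 Revisiting locality

To say that an action has a local effect, we must specify what it stops affecting and how the agent behaves afterwards.

**Definition 1.** Fix a lag $n\ge1$ and a tolerance $\varepsilon\ge0$. Let $(P,\pi)$ satisfy $A(s,a)\le\varepsilon$ for all $s,a$. We call the pair

- *reward-local* if, for all $s,a$ and $k\ge n$,
$$\big|\mathbb E_\pi[r_k\mid s_0=s,a_0=a]-\mathbb E_\pi[r_k\mid s_0=s]\big|\le\varepsilon;$$
- *state-local* if, for all $s,a$,
$$\big\|p_\pi(s_n=\cdot\mid s_0=s,a_0=a)-p_\pi(s_n=\cdot\mid s_0=s)\big\|_1\le\varepsilon;$$
- *uniformly local* if, for all $s,a,a'$ and every Markov strategy $\sigma$ used from time 1 on,
$$\big\|p_\sigma(s_n=\cdot\mid s_0=s,a_0=a)-p_\sigma(s_n=\cdot\mid s_0=s,a_0=a')\big\|_1\le\varepsilon.$$

An MDP has one of these properties if $(P,\pi)$ has it for some $\pi$. The agent is not told $\pi$.

Each property implies the one before it. The requirement $A\le\varepsilon$ expresses optimality. Indeed, let $\pi$ be optimal for all discount factors close to one. If the absolute effects of an action on the expected rewards at lags $k\ge n$ sum to at most $\varepsilon$, then letting the discount tend to one gives $A\le\varepsilon$.

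For example, suppose one part of the state is an arbitrary autonomous Markov chain. Suppose the other part is redrawn from a fixed distribution with probability $\alpha$ at each step, independently of everything else. Coupling shows that the MDP is uniformly local with $\varepsilon=T^{-3}$ and $n=O(\alpha^{-1}\log(T/\alpha))$.

State locality needs no such forced forgetting. It is enough that the optimal policy steers the controlled part, within $n-1$ steps, to a position determined by the autonomous part. Neither definition requires the state to factor in this way.

Locality supplies a benchmark that the agent cannot influence.

**Proposition 1.** *Let $(P,\pi)$ be reward-local, fix $s_0$, and let $\sigma$ be any strategy.*

*(a) For all $t,k\ge0$, $\ \big|\mathbb E_\sigma[P_\pi^k\rho(s_t)]-P_\pi^{k+t}\rho(s_0)\big|\le t\varepsilon$.*

*(b) For all $i\ge0$,*
$$\mathbb E_\sigma\sum_{t<i}\big(r_t-\rho(s_t)\big)\le n+i\varepsilon,\qquad \mathbb E_\pi\sum_{t<i}\big(r_t-\rho(s_t)\big)\ge-n.$$

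*(c) Suppose the pair is state-local. Following $\sigma$ for $t$ steps and then $\pi$ for $n$ steps gives a law of $s_{t+n}$ within $t\varepsilon$, in $\ell_1$, of its law when $\pi$ is followed throughout. If the pair is uniformly local, this holds with any Markov strategy in place of $\pi$.*

All proofs are in Appendix A. The signal $\rho(s_t)$ plays the role of the optimal average reward, but it can vary on any time scale.

The hypothesis in Proposition 1 of Pan et al. (2022) constrains only one number for each state and action. It justifies truncating the advantage, but it does not suffice for learning.

**Proposition 2.** *For large $T$ and $\gamma=1-1/T$, there are two MDPs with six states, two actions and a common reward function, with the following properties. Each has a $\gamma$-optimal policy $\pi$ whose discounted value function satisfies*
$$\mathbb E_\pi[V^\pi(s_2)\mid s_0=s,a_0=a]=\mathbb E_\pi[V^\pi(s_2)\mid s_0=s]\quad\text{for all }s,a.$$
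*Every agent has regret $\gtrsim T$ in one of them.*

In this example, a delayed reward exactly offsets a small risk of falling into a trap.

## 4 Learning from local effects

The agent knows neither $\pi$ nor $\rho$. A model that fits its data may declare some signal to be beyond its control when it is in fact slightly controllable. Over a long trajectory, that slight influence can add up. We show that one simple kind of experiment limits the resulting loss.

**Definition 2.** Fix $m\ge n$. A *probe* $e=(\pi_1,\pi_2,i)$, with $0\le i\le m$, follows $\pi_1$ for $i$ steps and then $\pi_2$ for $n$ steps. Given an initial state and an uncertainty function $u:\mathcal S\times\mathcal A\to[0,\infty)$, its *novelty* under $P$ is
$$\nu_P(e)=\mathbb E_{P,e}\min\Big\{1,\sum_{t<i+n}u(s_t,a_t)\Big\}.$$

Define
$$B=n\sqrt m+\begin{cases}0&\text{for uniform locality},\\ n^{1/4}m^{3/4}&\text{for state locality},\\ m&\text{for reward locality}.\end{cases}\tag{2}$$

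**Theorem 1.** *Let $(P,\pi)$ and $(P',\pi')$ have the same type of locality, with lag $n\le m$ and tolerance $\varepsilon\le m^{-3}$. Suppose that $D^2(P(\cdot|s,a),P'(\cdot|s,a))\le u(s,a)$ for all $s,a$. Fix an initial state and $x\ge0$ such that $\nu_P(e)\le x^2$ for every probe whose policies lie in $\{\pi,\pi'\}$. Then, under $P$ and for all $i\le m$,*
$$\mathbb E_\pi\sum_{t<i}r_t-\mathbb E_{\pi'}\sum_{t<i}r_t\ \lesssim\ n+Bx+nmx^2.$$

The proof starts as DAE does, by subtracting the advantages of $P'$ from the rewards. What remains is essentially the sum of the signal $\rho'(s_t)$, which $P'$ regards as uncontrollable.

In the state-local case, we split each $\rho'(s_t)$ into a forecast made at most $h$ steps earlier and a forecast error.

1. Under $P'$, errors more than $h$ steps apart are uncorrelated. They contribute about $x\sqrt{hm}$.
2. The forecasts under the two policies can be compared by switching from $\pi'$ to $\pi$ for $n$ steps. For a suitable forecast time, the forecast changes during the switch with variance only $O(n/h)$. The forecasts contribute about $xm\sqrt{n/h}$.

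Taking $h\approx\sqrt{nm}$ gives (2). The second step uses the locality of both models. Locality of $P$ makes the short switch representative of $\pi$, and locality of $P'$ prevents the switch from adding noise.

Theorem 1 applies to every local model that fits the data. The agent can therefore choose among their policies purely to gather information. Let
$$\beta=|\mathcal S|\log(T+1)+\log(|\mathcal S||\mathcal A|T^2),\qquad \Gamma=|\mathcal S|^2|\mathcal A|\log^2(|\mathcal S||\mathcal A|T).$$

> **Algorithm 1: Probe or commit**
>
> Input: $T$, $n$, the type of locality and a block length $m$. Repeat the following phase until time $T$.
>
> 1. Compute the visit counts $N(s,a)$ and the empirical kernel $\hat P$. Set $u=4\beta/\max\{N,1\}$.
> 2. Call $(P',\pi')$ *plausible* if it has the given type of locality, with tolerance $T^{-3}$, and $N(s,a)\,D^2(\hat P(\cdot|s,a),P'(\cdot|s,a))\le\beta$ at every visited $(s,a)$. If no pair is plausible, act arbitrarily from now on.
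> 3. From the current state, maximize $\nu_{P'}(\pi_1,\pi_2,i)$ over $i\le m$ and over $P',\pi_1,\pi_2$, each taken from some plausible pair. Call the maximum $x^2$, with $x\ge0$.
> 4. If $x\ge n/B$, run the maximizing probe. Otherwise, commit to $\pi_1$ for $m$ steps.

**Theorem 2.** *Let $T\ge2$, and suppose the MDP has a known type of locality, with known lag $n$ and tolerance $T^{-3}$. For a block length depending only on this type and on $n,T,\Gamma$, Algorithm 1 satisfies, from every initial state,*
$$\operatorname{Reg}(T)\lesssim n\sqrt{\Gamma T}+\begin{cases}0&\text{if the MDP is uniformly local},\\ (n\Gamma)^{2/5}\,T^{3/5}&\text{if it is state-local},\\ (n\Gamma)^{1/3}\,T^{2/3}&\text{if it is reward-local}.\end{cases}$$

The MDP may have several closed classes, a state-dependent optimal average reward, and an arbitrarily large bias span.

## 5 Hard environments

We now show that none of the three exponents can be improved.

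**Theorem 3.** *For large $T$, each of the following classes contains two MDPs, with a common reward function and initial state, such that every agent has the stated regret in one of them. All have two actions, $n=2$ and $\varepsilon=0$.*

1. *Uniformly local MDPs with three states: $\operatorname{Reg}(T)\gtrsim T^{1/2}$.*
2. *State-local MDPs with four states: $\operatorname{Reg}(T)\gtrsim T^{3/5}$.*
3. *Reward-local MDPs with six states: $\operatorname{Reg}(T)\gtrsim T^{2/3}$.*

Exact locality at lag 2 implies it at every larger lag. Adding unreachable absorbing states and duplicate actions then gives Table 1. Part 1 is the usual bandit bound. We describe the other two constructions.

### 5.1 A state-local environment

The state is $(w,y)\in\{0,1\}^2$, where $w$ is the previous action. The reward is $(y+\mathbf 1\{a=w\})/2$. The transitions are
$$w'=a,\qquad \Pr(y'=1)=\mu_a+(1-\kappa)(y-\mu_w).\tag{3}$$
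The mean of $y-\mu_w$ evolves independently of the actions. Choosing an action therefore only adds a temporary offset to a slowly varying signal. We take $\mu_0=1/2$ and $\mu_1=1/2\pm\Delta$, and the agent must find the sign.

A step spent on the worse action costs about $\Delta$ and yields information at most about $\Delta^2\kappa$. A switch has constant cost and yields information about $\Delta^2/\kappa$. When $\kappa=\sqrt\Delta$, either method needs regret $\Delta^{-3/2}$ to find the sign. Not finding it costs $\Delta T$. The two costs meet at $T^{3/5}$.

### 5.2 A reward-local environment

Now $y\in\{-1,0,1\}$, again $w'=a$, and the reward is $(1+y)/4+\mathbf 1\{a=w\}/2$. In environment $b\in\{0,1\}$, put
$$z=y+\Delta\mathbf 1\{w\ne b,\ y=0\}.$$
The law of $y'$ is determined by
$$q=\Pr(y'=0)=\begin{cases}\Delta/2&y\ne0,\\1-\Delta&y=0,\ a=w,\\0&y=0,\ a\ne w,\end{cases}\qquad \mathbb E[y']=(1-\Delta)z-\Delta q\,\mathbf 1\{a\ne b\}.\tag{4}$$
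A switch at $y=0$ injects lasting noise of constant size. State locality forbids this, but reward locality allows it.

## 6 Related work

Pan et al. (2022) introduced DAE and the locality hypothesis studied here. Pan and Schölkopf (2024) extended DAE to off-policy data. Cheikhi and Russo (2023) bounded the error of estimated value differences in terms of a trajectory crossing time. These analyses concern estimation rather than regret.

For weakly communicating MDPs, the minimax regret has leading term $\tilde\Theta(\sqrt{\mathrm{sp}\,|\mathcal S||\mathcal A|T})$, where $\mathrm{sp}$ is the span of the optimal bias (Zhang and Ji, 2019; Boone and Zhang, 2024). This gives no sublinear guarantee over any of our classes, although it is better than our bounds when the span is small. Ryabko and Hutter (2008) obtained asymptotic optimality in environments that allow recovery from mistakes.

Proposition 1 is close in spirit to the split into exogenous and endogenous rewards of Dietterich et al. (2018). Maran et al. (2026) give regret bounds for MDPs with exogenous state components. Our definitions do not require such components. In (3), the uncontrollable signal itself depends on the unknown parameters.

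Adversarial bandits with bounded memory or switching costs have regret $\tilde\Theta(T^{2/3})$ (Arora et al., 2012; Dekel et al., 2014). We borrow from Dekel et al. the idea of hiding a gap behind a drifting common signal. Their signal is a multiscale random walk, whereas our environments are stationary, fully observed and of constant size.

The choice between probing and committing follows $E^3$ (Kearns and Singh, 2002). Our two Hellinger lemmas are variants of known second-order and subadditivity inequalities (Wang et al., 2024; Jayram, 2009; Foster et al., 2021), and we prove the forms we need. The replacement of a mixture of policies by a Markov strategy is due to Derman and Strauch (1966).

## 7 Conclusions and future directions

Local action effects can replace communication and mixing as a condition for learning finite MDPs without resets. Under state locality of an optimal policy, the minimax regret exponent is $3/5$. It falls to $1/2$ under uniform locality and rises to $2/3$ under reward locality.

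Three questions remain open. (1) Algorithm 1 searches over local models, and we do not know whether $T^{3/5}$ is attainable in polynomial time. (2) Our lower bounds do not settle the dependence on $n$, $|\mathcal S|$ and $|\mathcal A|$, and the algorithm needs to know $n$. (3) The size of the state space enters only through estimation, which suggests extending Theorem 2 to function approximation.

## A Proofs

### A.1 Proof of Proposition 1

(a) Reward locality says that $|P(P_\pi^k\rho)(s,a)-P_\pi^{k+1}\rho(s)|\le\varepsilon$ for every $k\ge0$. Apply this $t$ times, starting from the last transition.

(b) Summing (1) along a trajectory gives
$$\mathbb E_\sigma\sum_{t<i}(r_t-\rho(s_t))=\mathbb E_\sigma\sum_{t<i}A(s_t,a_t)+U(s_0)-\mathbb E_\sigma U(s_i).$$
Now use $0\le U\le n$, $A\le\varepsilon$ and $A(s,\pi(s))=0$.

(c) Replace the actions at times $t-1,t-2,\dots,0$ by those of $\pi$, one at a time. At each replacement, all later actions already follow $\pi$. Conditionally on the history, the law of the state $n$ steps later changes by at most $\varepsilon$. Further Markov transitions cannot increase this distance. Under uniform locality, the same argument applies to any Markov strategy. ∎

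### A.2 Proof of Proposition 2

The states are $o,x_0,x_1,y_0,y_1$ and an absorbing trap with reward zero. Environment $b\in\{0,1\}$ is defined as follows.

- At $o$, action $a$ gives reward zero and leads to $x_a$. If $a\ne b$, it leads to the trap instead with probability $1-\gamma^3$.
- At $x_a$, action $a$ gives reward $\gamma$ and leads to $y_0$. The other action gives reward zero and leads to $y_1$.
- At $y_j$, both actions give reward $j$ and lead to $o$.

The two actions at $x_a$ have equal discounted value. Hence the policy "always $b$" is optimal, with
$$V(o)=\frac{\gamma^2}{1-\gamma^3},\qquad V(y_0)=\frac{\gamma^3}{1-\gamma^3},\qquad V(y_1)=\frac1{1-\gamma^3}.$$
From $o$, the expected value of $s_2$ is $V(y_0)$ after action $b$ and $\gamma^3V(y_1)$ after the other action. These are equal. From $x_a$, both actions give $s_2=o$. At the other states the action has no effect.

Fix the agent's random seed. Until it is trapped, it takes the same actions in both environments. In this untrapped sequence, one action is used in at least half of the first $K=\lfloor T/6\rfloor$ visits to $o$. In the environment where that action is risky, the agent is trapped by time $T/2$ with probability at least $1-\gamma^{3K/2}\gtrsim1$.

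Any agent earns at most one per three-step round, and "always $b$" earns $T/3-O(1)$. The two regrets therefore sum to $\gtrsim T$. Averaging over the seed finishes the proof. ∎

### A.3 Two change-of-measure lemmas

**Lemma 1.** *Let $D=D(p,p')$. If $|X|\le b$, then*
$$|\mathbb E_pX-\mathbb E_{p'}X|\le3D\sqrt{\mathbb E_{p'}X^2}+2bD^2.$$
*If $0\le X\le1$, then $\mathbb E_{p'}X\le2\mathbb E_pX+4D^2$.*

*Proof.* We have $\sum(\sqrt p-\sqrt{p'})^2=2D^2$. The first claim follows from Cauchy–Schwarz and
$$p-p'=2\sqrt{p'}(\sqrt p-\sqrt{p'})+(\sqrt p-\sqrt{p'})^2.$$
The second follows from $p'\le2p+2(\sqrt p-\sqrt{p'})^2$. ∎

**Lemma 2.** *Let $\mathbb P,\mathbb P'$ be the laws of a finite trajectory generated by the same strategy and initial state under $P,P'$. Put $h_t=D^2(P(\cdot|s_t,a_t),P'(\cdot|s_t,a_t))$. Then*
$$D^2(\mathbb P,\mathbb P')\le40\,\mathbb E_{\mathbb P}\min\Big\{1,\sum_th_t\Big\}.$$

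*Proof.* Stop just before the first transition that would make $\sum h_t$ exceed $1/8$. Let $E$ be the event that this happens. Let $G\le1/8$ be the sum of $h_t$ over the completed transitions, and let $Z$ be the product of $\sqrt{P'/P}$ over them. Expectations are under $\mathbb P$.

Put $d=1-\mathbb EZ$. Since $\mathbb EZ^2\le1$, we have $\mathbb E(Z-1)^2\le2d$.

Each factor of $Z$ has conditional mean $1-h_t$, so $Z/\prod(1-h_t)$ has mean one. Also $1/\prod(1-h_t)\le1/(1-G)\le1+2G$. Using $Z\le2+(Z-1)^2$, we obtain
$$d\le2\mathbb E[ZG]\le4\mathbb EG+d/2,$$
and so $d\le8\mathbb EG$.

Keeping only the unstopped trajectories in $\sum\sqrt{\mathbb P\mathbb P'}$ gives
$$D^2(\mathbb P,\mathbb P')\le d+\mathbb E[Z\mathbf 1_E]\le3d+2\mathbb P(E).$$
Both $G$ and $\mathbf 1_E/8$ are at most $\min\{1,\sum h_t\}$, which proves the claim. ∎

### A.4 Proof of Theorem 1

We write $\mathbb E$ for expectations under $P$ and $\mathbb E'$ for those under $P'$. Let $U',\rho',A'$ be given by (1) for $(P',\pi')$. Define the forecasts
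$$f_k=(P'_{\pi'})^k\rho'\in[0,1].$$
In this proof, $a\approx b$ means $|a-b|\lesssim m\varepsilon$. Since $\varepsilon\le m^{-3}$, a sum of $m^2$ such errors is $O(1)$.

By Proposition 1(a), for every strategy and all $j\le t\le m$,
$$\mathbb E'[f_k(s_t)\mid\text{history up to }s_j]\approx f_{k+t-j}(s_j).\tag{5}$$

Let $\sigma$ be an initial segment of a probe with policies in $\{\pi,\pi'\}$. This includes following $\pi$ or $\pi'$ for up to $m$ steps. If $X$ is a function of its trajectory with $|X|\le b$, Lemmas 1 and 2 give
$$|\mathbb E_\sigma X|\lesssim|\mathbb E'_\sigma X|+x\sqrt{\mathbb E'_\sigma X^2}+bx^2.\tag{6}$$

**Step 1: subtracting the advantages.** By (1), on every trajectory,
$$\sum_{t<i}\big(r_t-A'(s_t,a_t)\big)=\sum_{t<i}f_0(s_t)+U'(s_0)-U'(s_i)+X_0,$$
where
$$X_0=\sum_{t<i}\big(U'(s_{t+1})-P'U'(s_t,a_t)\big).$$
Under $P'$ and any strategy, $X_0$ is a sum of martingale differences bounded by $n$. Thus $\mathbb E'X_0=0$, $\mathbb E'X_0^2\le n^2m$ and $|X_0|\le nm$.

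We have $A'\le\varepsilon$ everywhere and $A'=0$ on the actions of $\pi'$. Applying (6) to $X_0$ under both policies yields
$$(\mathbb E_\pi-\mathbb E_{\pi'})\sum_{t<i}r_t\lesssim n+n\sqrt m\,x+nmx^2+|\Lambda|,\qquad \Lambda=\sum_{t<i}(\mathbb E_\pi-\mathbb E_{\pi'})f_0(s_t).\tag{7}$$
It remains to bound $\Lambda$ in each of the three cases.

**Step 2: reward locality.** Let $X=\sum_{t<i}(f_0(s_t)-f_t(s_0))$. Then $\Lambda=(\mathbb E_\pi-\mathbb E_{\pi'})X$ and $|X|\le m$. By (5), $|\mathbb E'X|\lesssim1$ under both policies. So (6) gives
$$|\Lambda|\lesssim1+mx+mx^2.$$

**Step 3: state locality.** Let $J=\lceil\sqrt{m/n}\rceil$. We first choose a forecast time $j(t)$ for each $t<i$.

If $t<2nJ$, set $j(t)=0$. Otherwise, consider
$$q_t(l)=\mathbb E'_{\pi'}\big[f_{t-l}(s_l)^2\big],\qquad0\le l\le t.$$
Under $(P',\pi')$, the sequence $f_{t-l}(s_l)$ is a martingale in $l$ with values in $[0,1]$. Hence $q_t$ is nondecreasing and takes values in $[0,1]$.

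Split $[t-2nJ,t]$ into $J$ intervals of length $2n$. On one of them, $q_t$ increases by at most $1/J$. Let $j(t)$ be its midpoint. Then $n\le j(t)\le t-n$ and
$$q_t(j(t)+n)-q_t(j(t)-n)\le1/J.\tag{8}$$

Write $\xi_t=f_0(s_t)-f_{t-j(t)}(s_{j(t)})$ for the forecast error. Forecasts made at time zero are the same under both policies, so
$$\Lambda=(\mathbb E_\pi-\mathbb E_{\pi'})\sum_{t<i}\xi_t+\sum_{2nJ\le t<i}(\mathbb E_\pi-\mathbb E_{\pi'})f_{t-j(t)}(s_{j(t)}).\tag{9}$$

*The forecast errors.* We have $|\xi_t|\le1$. By (5), under $P'$ and any strategy, $\xi_t$ has conditional mean $\approx0$ given the history up to $s_{j(t)}$. If $t'\le t-2nJ$, that history determines $\xi_{t'}$, so $\mathbb E'[\xi_t\xi_{t'}]\approx0$. Therefore
$$\Big|\mathbb E'\sum_t\xi_t\Big|\lesssim1,\qquad\mathbb E'\Big(\sum_t\xi_t\Big)^2\lesssim nJm.$$
By (6), the first term of (9) is $O(1+x\sqrt{nJm}+mx^2)$ in absolute value.

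*The forecasts.* Fix $t\ge2nJ$, and write $j=j(t)$ and $k=t-j\ge n$. Let $e=(\pi',\pi,j-n)$, and set
$$Y=f_k(s_j)-f_{k+n}(s_{j-n}).$$
Proposition 1(c), applied to $(P,\pi)$, gives $\mathbb E_\pi f_k(s_j)\approx\mathbb E_ef_k(s_j)$. The state $s_{j-n}$ has the same law under $e$ and $\pi'$. Consequently,
$$(\mathbb E_\pi-\mathbb E_{\pi'})f_k(s_j)\approx\mathbb E_eY-\mathbb E_{\pi'}Y.\tag{10}$$

Let $\sigma$ be either $e$ or $\pi'$. Both follow $\pi'$ until time $j-n$, so (5) gives
$$\mathbb E'_\sigma Y\approx0,\qquad \mathbb E'_\sigma Y^2\approx\mathbb E'_\sigma\big[f_k(s_j)^2\big]-q_t(j-n).$$
By Jensen's inequality, $f_k^2\le(P'_{\pi'})^n(f_{k-n}^2)$. Proposition 1(c), now applied to $(P',\pi')$, then gives
$$\mathbb E'_\sigma\big[f_k(s_j)^2\big]\le\mathbb E'_\sigma\big[(P'_{\pi'})^n(f_{k-n}^2)(s_j)\big]\approx\mathbb E'_{\pi'}\big[f_{k-n}(s_{j+n})^2\big]=q_t(j+n).$$
Together with (8) and $m\varepsilon\le1/J$, this shows that $\mathbb E'_\sigma Y^2\lesssim1/J$.

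By (6), the quantity in (10) is $O(m\varepsilon+x/\sqrt J+x^2)$ in absolute value. Summing over $t$ in (9),
$$|\Lambda|\lesssim1+x\big(\sqrt{nJm}+m/\sqrt J\big)+mx^2\lesssim1+n^{1/4}m^{3/4}x+mx^2.$$

**Step 4: uniform locality.** Let $d_t,d_t'$ be the laws of $s_t$ under $(P,\pi)$ and $(P,\pi')$. Define a Markov strategy by
$$\sigma_t(a\mid s)=\frac{d_t(s)\mathbf 1\{a=\pi(s)\}+d'_t(s)\mathbf 1\{a=\pi'(s)\}}{d_t(s)+d'_t(s)},$$
with an arbitrary choice where the denominator is zero. By induction, its state-action law at each time is the average of those of $\pi$ and $\pi'$.

For $t\ge n$, let $g$ be the strategy that follows $\pi'$ for $t-n$ steps and $\sigma$ afterwards. Proposition 1(c) gives $\mathbb E_gf_0(s_t)\approx\mathbb E_\sigma f_0(s_t)$. Hence
$$\tfrac12(\mathbb E_\pi-\mathbb E_{\pi'})f_0(s_t)\approx(\mathbb E_g-\mathbb E_{\pi'})\big[f_0(s_t)-f_n(s_{t-n})\big].\tag{11}$$

Put $v=\min\{1,\sqrt{2u}\}$. Bounding total variation by Hellinger distance gives $|Pf_k(s,a)-f_{k+1}(s)|\le v(s,a)+\varepsilon$. Under any strategy, the mean of the bracket in (11) is therefore at most $n\varepsilon+\mathbb E\sum_{l=t-n}^{t-1}v(s_l,a_l)$ in absolute value.

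At time $t-n$, the state law of $g$ is pointwise at most twice that of $\sigma$. Both use the same Markov rule afterwards. The later state-action laws of $g$ are thus at most the sum of those of $\pi$ and $\pi'$.

Sum (11) over $t$, and bound the terms with $t<n$ by one each. This gives
$$|\Lambda|\lesssim n+n(\mathbb E_\pi+\mathbb E_{\pi'})\sum_{l<m}v(s_l,a_l).$$
Let $W=\min\{1,\sum_{l<m}u(s_l,a_l)\}$. Cauchy–Schwarz gives $\sum_{l<m}v(s_l,a_l)\le\sqrt{2mW}+mW$, and $\mathbb EW\le x^2$ under both policies. Hence
$$|\Lambda|\lesssim n+n\sqrt m\,x+nmx^2.$$

Substituting the three bounds on $\Lambda$ into (7) proves the theorem. ∎

### A.5 Proof of Theorem 2

Let $(P,\pi)$ be the true local pair. Assume for now that $n\le m\le T$. The plausible pairs form a compact set, so the maximum in the algorithm is attained.

**Confidence sets.** The empirical distribution $\hat p$ of $N$ independent draws from a distribution $p$ on $\mathcal S$ satisfies
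$$\Pr\big(N\,\mathrm{KL}(\hat p\|p)>\beta\big)\le(N+1)^{|\mathcal S|}e^{-\beta}$$
(Cover and Thomas, 2006, Theorem 11.2.1). Apply this to the first $N$ successors of each $(s,a)$, for all $N\le T$. With probability at least $1-1/T$, the true pair is plausible in every phase. By the triangle inequality, any two plausible kernels satisfy $D^2\le u$ at every $(s,a)$.

**Reduction to phases.** Proposition 1(a,b) and $\varepsilon=T^{-3}$ give
$$\operatorname{Reg}(T)\le\mathbb E_{\rm agent}\sum_{t<T}(\rho(s_t)-r_t)+O(n).$$
For the analysis, let the last phase run to completion. This changes the sum by at most $2m$ and keeps the total length at most $3T$. Call the sum of $\rho(s_t)-r_t$ over a phase its *cost*. Steps taken when the true pair is not plausible contribute $O(1)$ in expectation.

Condition on the start of a phase in which the true pair is plausible. By Proposition 1(a,b), following $\pi_1$ for $i\le m$ steps has expected cost at most
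$$(\mathbb E_\pi-\mathbb E_{\pi_1})\sum_{t<i}r_t+O(n).$$
Theorem 1 applies to the true pair and a plausible pair containing $\pi_1$, with the algorithm's value of $x$. The last $n$ steps of a probe cost at most $n$. So the expected cost of the phase is $\lesssim n+Bx+nmx^2$.

Since $B^2\ge n^2m$, this is $O(n)$ when $x<n/B$, and it is $O(B^2x^2/n)$ when $x\ge n/B$. There are at most $T/m+1$ committing phases.

**Total novelty.** In a probing phase, let $W=\min\{1,\sum_tu(s_t,a_t)\}$ be computed on the probe actually run. Suppose the true pair is plausible, and let $P'$ be the maximizing kernel. Lemmas 1 and 2 give
$$x^2=\mathbb E_{P'}W\le162\,\mathbb E_PW.$$

If the phase visits $(s,a)$ exactly $c(s,a)$ times, then
$$W\le4\beta\sum_{s,a}\min\Big\{1,\frac{c(s,a)}{\max\{N(s,a),1\}}\Big\}\le12\beta\sum_{s,a}\log\frac{N(s,a)+c(s,a)+1}{N(s,a)+1}.$$
Summed over all phases, the right side telescopes to at most $12\beta|\mathcal S||\mathcal A|\log(3T+1)\lesssim\Gamma$. We conclude that
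$$\operatorname{Reg}(T)\lesssim\frac{nT}m+\frac{B^2\Gamma}n.\tag{12}$$

**Choice of $m$.** Take $m=\lfloor\min\{\sqrt{T/\Gamma},m_1\}\rfloor$, where
$$m_1=\begin{cases}\infty&\text{for uniform locality},\\(n^{3/2}T/\Gamma)^{2/5}&\text{for state locality},\\(n^2T/\Gamma)^{1/3}&\text{for reward locality}.\end{cases}$$
If $m\ge n$, substituting (2) into (12) gives the stated bounds. If $m<n$, the stated bound is at least $T$, so it holds for any block length. ∎

### A.6 Proof of Theorem 3

We use Pinsker's inequality, the bound $\mathrm{KL}\le\chi^2$, and the chain rule. The last says that the divergence between trajectory laws is the expected sum of the divergences between the transitions used. In parts 2 and 3, $C$ denotes the number of times $t<T$ with $a_t\ne w_t$.

**Part 1.** From a root state with reward zero, action $a$ leads to a state with reward one with probability $\mu_a$, and otherwise to a state with reward zero. Both return to the root. This MDP is uniformly local with $n=2$.

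Take $\mu_0=1/2$ and $\mu_1=1/2\pm\Delta$, with $\Delta=1/(8\sqrt T)$. Each visit to the root contributes at most $18\Delta^2$ to the divergence. The two trajectory laws are therefore within total variation $1/2$, and the two regrets sum to $\gtrsim\Delta T$.

**Part 2.** Use (3) with $\Delta=T^{-2/5}$, $\kappa=\sqrt\Delta$ and initial state $(0,0)$. For large $T$, we have $\Delta\le\kappa/8$ and $\kappa\le1/2$. The probability that $y$ flips is
$$\mu_a-\mu_w+\kappa\mu_w\quad\text{if }y=0,\qquad\mu_w-\mu_a+\kappa(1-\mu_w)\quad\text{if }y=1.$$
Both lie in $[\kappa/8,\kappa]$, so the kernel is valid.

*Locality.* The variable $z=y-\mu_w$ satisfies $\mathbb E[z'\mid s,a]=(1-\kappa)z$. Let $b$ maximize $\mu_b$, and let $\pi$ always choose $b$. Whatever the first action, $w_2=b$ and $\mathbb Ey_2=\mu_b+(1-\kappa)^2z_0$. This determines the law of $s_2$.

Choosing $a\ne b$ gains at most $1/2$ in $r_0$ and loses $(1+\Delta)/2$ in the mean of $r_1$. Hence $A\le0$, and the pair is state-local.

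*Regret.* Index the environments by the sign in $\mu_1=1/2\pm\Delta$. Let $N_1$ count the times $t<T$ with $w_t=1$. The mean of $z_t$ does not depend on the strategy. Comparing with the best constant policy therefore gives
$$\operatorname{Reg}_-\ge\tfrac12\mathbb E_-[\Delta N_1+C],\qquad\operatorname{Reg}_+\ge\tfrac\Delta2\mathbb E_+[T-N_1]-1.$$

The flip probabilities in the two environments agree when $w=a=0$. They differ by $2\Delta\kappa$ when $w=a=1$, and by at most $2\Delta$ when $a\ne w$. A difference $\delta$ contributes at most $16\delta^2/\kappa$ to the divergence. Thus
$$\mathrm{KL}(\mathbb P_-\|\mathbb P_+)\le64\,\mathbb E_-\Big[\Delta^2\kappa N_1+\frac{\Delta^2}\kappa C\Big]\le128\,\Delta^{3/2}\operatorname{Reg}_-.$$

Suppose $\operatorname{Reg}_-\le T^{3/5}/1024$. Then $\mathbb E_-N_1\le T/512$, and the total variation distance is at most $1/4$. It follows that $\mathbb E_+N_1\le T/2$, so $\operatorname{Reg}_+\ge T^{3/5}/4-1$.

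**Part 3.** Use (4) with $\Delta=(200T)^{-1/3}$ and initial state $(0,1)$. The probabilities of $y'=\pm1$ are $(1-q\pm\mathbb Ey')/2$. There are three cases.

- If $y\ne0$, both probabilities are at least $\Delta/8$ and differ between the environments by $\Delta^2/4$. The divergence is at most $\Delta^3$.
- If $y=0$ and $a=w$, both equal $\Delta/2$ in each environment.
- If $y=0$ and $a\ne w$, both are at least $1/4$ and differ by at most $\Delta/2$. The divergence is at most $2\Delta^2$.

The kernels are therefore valid, and
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le\Delta^3T+2\Delta^2\,\mathbb E_0C.\tag{13}$$

*Locality.* By (4), $\mathbb E[z'\mid s,a]=(1-\Delta)z$. If the agent always chooses $b$ after the first action, then $r_k=(3+z_k)/4$ for $k\ge2$. Its mean does not depend on the first action. Choosing $a\ne b$ gains at most $1/2$ in $r_0$ and loses $1/2+\Delta q/4$ in the mean of $r_1$. So the pair is reward-local.

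*Regret.* Let $N_w$ count the visits to $(w,0)$ before time $T$. Comparing with "always $b$" gives
$$\operatorname{Reg}_b\ge\tfrac\Delta4\mathbb E_bN_{1-b}+\tfrac12\mathbb E_bC-\tfrac12.\tag{14}$$

Suppose $\operatorname{Reg}_0\le\Delta T/200$. Then
$$\mathbb E_0C\le\Delta T/100+1,\qquad\mathbb E_0N_1\le T/50+2/\Delta.$$
For large $T$, the right side of (13) is at most $1/100$. The total variation distance is then at most $1/10$.

Let $N=N_0+N_1$. Entries into $\{y=0\}$ exceed exits by at most one, so
$$\tfrac\Delta2(T-\mathbb E_0N)\le\Delta\,\mathbb E_0N+\mathbb E_0C+1.$$
For large $T$, this gives $\mathbb E_0N\ge3T/10$ and hence $\mathbb E_0N_0\ge T/4$. Therefore $\mathbb E_1N_0\ge T/8$, and (14) gives $\operatorname{Reg}_1\ge\Delta T/32-1/2$. One of the two regrets is thus $\gtrsim\Delta T\gtrsim T^{2/3}$. ∎
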